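# From Classifiers to Autoregressors Without Rewriting Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can be used to classify a complete string or to generate one symbol by symbol. Yang et al. (2025) compared these two uses through temporal logic. They proved that, with Boolean weights, every classifier of a nonempty language can be turned into an autoregressor over the same temporal operators, and that the reverse conversion needs at most two more operators. We give a short, self-contained proof of their theorem for every fragment that it covers. The original proof translates the classifier's formula into an automaton, translates a modified automaton back into a formula, and takes derivatives of the result. We show that the subformulas of the classifier already serve as the state of the autoregressor, so only the output function has to be chosen.

## 1 Introduction

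Masked rightmost-hard attention transformers recognize the same languages as linear temporal logic, or LTL (Yang et al., 2024). This result concerns *classifiers*, which read a whole string and then accept or reject it. A language model is instead an *autoregressor*: after each prefix, it must say which symbols can come next, and it must always be able to finish the string. Can a formalism that recognizes a language also generate it in this way?

Yang et al. (2025, Thm. 5.6) answer this question for LTL and its fragments. Their theorem is what allows results about transformers as recognizers to be transferred to Boolean language models. Its harder direction goes from classifiers to autoregressors, since an autoregressor has to anticipate whether a prefix can be completed to an accepted string.

They express this lookahead inside the logic, using two transformations of formulas. The first, $\mathrm{prefix}$, builds an automaton from a formula, changes the accepting states, and converts the automaton back into an exponentially larger formula. The second, $\mathrm{next}_\sigma$, rewrites a formula so that it behaves as though $\sigma$ had been appended to the input. Each has its own correctness proof.

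Our proof uses neither transformation. The lookahead only has to be *determined by the state*; it does not have to be written as a formula. If two prefixes agree on all subformulas of a classifier, then they have the same accepted completions. So these subformulas determine the answer to every question about completions at once, and we can define the output function directly. The only inductive argument left is a standard observation about past-time formulas, which we prove in a few lines.

We fix notation in §2 and define the two kinds of model in §3. We then state and prove the theorem (§4.1), compare the two proofs (§4.2), and give an extension to real weights (§4.3). No proof in this paper depends on an outside result.

## 2 Preliminaries

Fix a finite nonempty alphabet $\Sigma$ and an end marker $\mathrm{EOS}\notin\Sigma$. The empty string is $\epsilon$. For $w=w_1\cdots w_n$, let $w_{\le i}=w_1\cdots w_i$ and $w_{<i}=w_1\cdots w_{i-1}$. The **prefixes** of $w$ are the strings $w_{\le i}$ for $0\le i\le n$.

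Weights belong to a semiring $(\mathbb K,\oplus,\otimes,\mathbf 0,\mathbf 1)$. For the theorem, this is the **Boolean semiring** $(\mathbb B,\lor,\land,\bot,\top)$. In §4.3 we also use the **real semiring** $([0,\infty],+,\times,0,1)$. We write $\mathbb I\{\cdot\}$ for the truth value of a statement, read as $\mathbf 0$ or $\mathbf 1$.

## 3 Language Models from Temporal Logic

The definitions in this section are those of Yang et al. (2025), in slightly different notation.

### 3.1 Linear Temporal Logic

The truth of a past-time formula at position $i$ of $w$ depends only on $w_{\le i}$, so we evaluate formulas on strings.

**Definition 3.1.** Formulas of **past LTL** are built from the atoms $\mathrm{BOS}$ and $\sigma\in\Sigma$ using the connectives $\neg,\land$ and the temporal operators $\mathbf Y$ (yesterday), $\mathbf H$ (historically), and $\mathbf S$ (since). The connectives have their usual meaning, and for $w$ of length $n$,

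$$
\begin{aligned}
w\models \mathrm{BOS} &\iff n=0\\
w\models \sigma &\iff n>0 \text{ and } w_n=\sigma\\
w\models \mathbf Y\psi &\iff n>0 \text{ and } w_{<n}\models\psi\\
w\models \mathbf H\psi &\iff w_{\le j}\models\psi \text{ for all } 0\le j\le n\\
w\models \psi\mathbin{\mathbf S}\psi' &\iff \text{for some } 0\le j\le n,\ w_{\le j}\models\psi' \text{ and } w_{\le k}\models\psi \text{ for all } j<k\le n.
\end{aligned}
$$

For $\mathcal O\subseteq\{\mathbf Y,\mathbf H,\mathbf S\}$, the fragment $\mathsf{TL}[\mathcal O]$ consists of the formulas whose temporal operators all lie in $\mathcal O$.

A tuple of formulas $\Phi=(\phi_1,\dots,\phi_m)$ acts as a **state encoder**. Its **state** after reading $u$ is

$$\Phi(u)=(\mathbb I\{u\models\phi_1\},\dots,\mathbb I\{u\models\phi_m\})\in\mathbb B^m.$$

We call $\Phi$ **closed** if it contains every subformula of each of its formulas.

### 3.2 Classifiers and Autoregressors

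Let $\Phi$ be an $m$-tuple of $\mathsf{TL}[\mathcal O]$ formulas.

**Definition 3.2.** A Boolean $\mathsf{TL}[\mathcal O]$ **classifier** is a pair $(\Phi,c)$ with $c\colon\mathbb B^m\to\mathbb B$. It defines the language $\{w \mid c(\Phi(w))=\top\}$.

**Definition 3.3.** For a pair $A=(\Phi,r)$ with $r\colon\mathbb B^m\to\mathbb K^{\Sigma\cup\{\mathrm{EOS}\}}$, let $p_A(x\mid u)=r(\Phi(u))(x)$, and let

$$
\Pr\nolimits_A(v\mid u)=\Bigl(\bigotimes_{i=1}^{|v|}p_A(v_i\mid uv_{<i})\Bigr)\otimes p_A(\mathrm{EOS}\mid uv).\tag{1}
$$

Then $A$ is a $\mathsf{TL}[\mathcal O]$ **autoregressor** if

$$
\bigoplus_{v\in\Sigma^*}\Pr\nolimits_A(v\mid u)=\mathbf 1\qquad\text{for every }u\in\Sigma^*.\tag{2}
$$

It gives the string $w$ the weight $\Pr_A(w)=\Pr_A(w\mid\epsilon)$.

With Boolean weights, $A$ defines the language $\{w\mid \Pr_A(w)=\top\}$, and we say that $x$ is **allowed** after $u$ if $p_A(x\mid u)=\top$. Condition (2) then says that every $u$ has some $v$ with $\Pr_A(v\mid u)=\top$. This is required even of prefixes $u$ that $A$ would never generate.

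## 4 Expressivity Results

### 4.1 Boolean Classifiers and Autoregressors

**Theorem 4.1** (Yang et al., 2025, Thm. 5.6). *Let $\mathcal O\subseteq\{\mathbf Y,\mathbf H,\mathbf S\}$ and $L\subseteq\Sigma^*$.*

*(a) If $L$ is nonempty and some Boolean $\mathsf{TL}[\mathcal O]$ classifier defines $L$, then so does some Boolean $\mathsf{TL}[\mathcal O]$ autoregressor.*

*(b) If some Boolean $\mathsf{TL}[\mathcal O]$ autoregressor defines $L$, then so does some Boolean $\mathsf{TL}[\mathcal O\cup\{\mathbf Y,\mathbf H\}]$ classifier.*

We need one familiar fact about the logic (see §5).

**Lemma 4.2.** *If $\Phi$ is closed and $\Phi(u)=\Phi(u')$, then $\Phi(uv)=\Phi(u'v)$ for all $v\in\Sigma^*$.*

*Proof.* Since $v$ can be appended one symbol at a time, it suffices to treat $v=\sigma\in\Sigma$. We show by structural induction that $u\sigma$ and $u'\sigma$ agree on each formula of $\Phi$. They agree on atoms because both end in $\sigma$, and the connectives preserve agreement. For the temporal operators, Def. 3.1 gives

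$$
\begin{aligned}
u\sigma\models\mathbf Y\psi &\iff u\models\psi\\
u\sigma\models\mathbf H\psi &\iff u\models\mathbf H\psi\text{ and }u\sigma\models\psi\\
u\sigma\models\psi\mathbin{\mathbf S}\psi' &\iff (u\models\psi\mathbin{\mathbf S}\psi'\text{ and }u\sigma\models\psi)\text{ or }u\sigma\models\psi'.
\end{aligned}
$$

Replacing $u$ by $u'$ changes no right-hand side. The conditions on $u$ are preserved because $\Phi(u)=\Phi(u')$, and those on $u\sigma$ by the induction hypothesis. ∎

*Proof of Thm. 4.1.* (a) Let $(\Phi,c)$ define $L$. We may assume that $\Phi$ is closed: add the missing subformulas, which are still in $\mathsf{TL}[\mathcal O]$, and let $c$ ignore them. Let $P$ be the set of prefixes of strings in $L$. Define $A=(\Phi,r)$ by

$$
\begin{aligned}
\sigma\in\Sigma\text{ is allowed after }u &\iff u\sigma\in P\\
\mathrm{EOS}\text{ is allowed after }u &\iff u\in L\text{ or }u\notin P.
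\end{aligned}\tag{3}
$$

If $\Phi(u)=\Phi(u')$, then Lem. 4.2 gives $uv\in L\iff u'v\in L$ for all $v$, and hence also $uv\in P\iff u'v\in P$ for all $v$. So the right-hand sides of (3) depend only on $\Phi(u)$, and $r$ is well defined. In states that no string reaches, allow only $\mathrm{EOS}$.

If $uv\in L$, then every prefix of $uv$ is in $P$, so $\Pr_A(v\mid u)=\top$. This proves (2) for $u\in P$, and taking $u=\epsilon$ shows that $A$ generates every string of $L$. For $u\notin P$, condition (2) holds with $v=\epsilon$.

Conversely, suppose that $\Pr_A(w)=\top$. Then $w\in P$, either because its last symbol was allowed or because $w=\epsilon$ and $L$ is nonempty. Since $\mathrm{EOS}$ is allowed after $w$, it follows that $w\in L$.

(b) Let $A=(\Phi,r)$ define $L$. For each $x\in\Sigma\cup\{\mathrm{EOS}\}$, whether $x$ is allowed after $u$ is a Boolean function of $\Phi(u)$. So some Boolean combination $\psi_x$ of the formulas of $\Phi$ holds of $u$ exactly when $x$ is allowed after $u$. Consider the $\mathsf{TL}[\mathcal O\cup\{\mathbf Y,\mathbf H\}]$ formula

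$$
\psi_{\mathrm{EOS}}\land\mathbf H\bigwedge_{\sigma\in\Sigma}(\sigma\to\mathbf Y\psi_\sigma).\tag{4}
$$

The formula under $\mathbf H$ holds vacuously of $\epsilon$. For $i\ge1$, it holds of $w_{\le i}$ exactly when $w_i$ is allowed after $w_{<i}$. By (1), then, $w$ satisfies (4) exactly when $\Pr_A(w)=\top$. Thus (4), with the identity as output function, is a classifier for $L$. ∎

Taking $\mathcal O=\{\mathbf Y,\mathbf H,\mathbf S\}$ shows that LTL classifiers and autoregressors define the same nonempty languages. The empty language must be excluded, by (2) with $u=\epsilon$.

### 4.2 Comparison with the Original Proof

The simplification is in part (a). The table lists the steps of the proof by Yang et al. (2025) and what becomes of each.

| Step in the original proof | In this proof |
|---|---|
| Define $\mathrm{next}_\sigma$ by eight clauses and verify it by structural induction (§B.1) | Not needed |
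| Define an automaton on sets of subformulas and verify its transitions, runs, and language (§B.2) | Replaced by Lem. 4.2 |
| Change the accepting states, translate back into a formula $\mathrm{prefix}(\phi)$, and verify the translation (§B.2) | Not needed |
| Build a new encoder from the formulas $\mathrm{next}_\sigma(\mathrm{prefix}(\phi))$ (§B.3) | Use the classifier's subformulas |
| Check the language and normalization (§B.3) | The two paragraphs that end (a) |

Our encoder contains only formulas that already occur in the classifier, whereas the original contains formulas of exponential size. This is not a claim about efficiency, since a table for $r$ may be exponentially large.

Nothing is lost by placing the lookahead in $r$. The formulas $\psi_x$ from the proof of (b) turn any Boolean autoregressor into one over the same fragment whose output function just reads off coordinates. Moreover, the existence of both transformations follows at once from Lem. 4.2.

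**Corollary 4.3.** *For any formula $\phi$ and any $K\subseteq\Sigma^*$, the language $\{u\mid uv\models\phi\text{ for some }v\in K\}$ is defined by a Boolean combination of subformulas of $\phi$.*

*Proof.* Let $\Phi$ list the subformulas of $\phi$. By Lem. 4.2, membership of $u$ in this language is a Boolean function of $\Phi(u)$. ∎

The case $K=\{\sigma\}$ gives $\mathrm{next}_\sigma$, and the case $K=\Sigma^*$ gives $\mathrm{prefix}$.

Part (b) uses the same idea as the original proof, with a correction at the two ends of the string. The formula printed in their §B.3 requires a $\mathbf Y$-formula to hold at position $0$, and it does not test whether $\mathrm{EOS}$ is allowed after the last symbol. Formula (4) handles both points.

### 4.3 Real Autoregressors

Keeping the subformulas and changing only the output function also works with real weights. The following result is not needed for Thm. 4.1.

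**Proposition 4.4.** *Let $A$ be a real $\mathsf{TL}[\mathcal O]$ autoregressor, and let $L$ be defined by a Boolean $\mathsf{TL}[\mathcal O]$ classifier. If $L$ has positive probability under $A$, then the distribution $\Pr_A$ conditioned on $L$ is defined by a real $\mathsf{TL}[\mathcal O]$ autoregressor.*

*Proof.* See §A. Where (3) asks whether a prefix has a completion in $L$, we use the total probability of such completions. ∎

If $A$ predicts uniformly over $\Sigma\cup\{\mathrm{EOS}\}$, then every string has positive probability. So every nonempty language defined by a $\mathsf{TL}[\mathcal O]$ classifier is the support of a real $\mathsf{TL}[\mathcal O]$ autoregressor.

## 5 Related Work

Theorem 4.1 and the framework of state encoders are due to Yang et al. (2025), whose proof is the only earlier one that we know. On prefixes of $L$, our autoregressor allows the same symbols as theirs. These are also the targets of the next-character prediction task used by Bhattamishra et al. (2020).

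Lemma 4.2 is not new. That past-time formulas can be evaluated by carrying forward the truth values of their subformulas is the basis of the monitoring algorithm of Havelund and Roşu (2002). It also underlies the translation from pure-past LTL to deterministic automata (De Giacomo et al., 2020; Aminof et al., 2024), and Yang et al. (2025) use it inside their construction of $\mathrm{prefix}$. Comparing prefixes by their sets of completions goes back to Myhill and Nerode (Nerode, 1958). Our contribution is to show that this one step of the earlier argument suffices for the theorem. Proposition 4.4 combines the same step with weight pushing for weighted automata (Mohri and Riley, 2001).

More recently, Li and Cotterell (2026) characterized local-attention recognizers by fragments of LTL. Ahvonen et al. (2026) eliminated autoregression from floating-point encoder–decoder transformers, in a different setting where the decoder generates tokens from a separate input string.

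## 6 Discussion

The proof of Thm. 4.1(a) uses only one property of the temporal operators: the value of each after a new symbol is determined by its previous value and the previous and current values of its arguments. This explains why the choice of $\mathcal O$ plays no role. It also means that the proof covers any other operator with this property. One example is the strict "previously" operator, for which $u\sigma\models\mathbf P\psi$ exactly when $u\models\psi$ or $u\models\mathbf P\psi$.

Counting operators lack this property. Knowing that one count exceeded another at the previous position does not tell us whether it still does. For logics with counting, and the transformers that correspond to them, a different argument would be needed.

## A Proof of Proposition 4.4

Let $\Phi$ list all subformulas of the formulas of $A$ and of the classifier for $L$. Put

$$Z(u)=\sum_{v\in\Sigma^*}\Pr\nolimits_A(v\mid u)\,\mathbb I\{uv\in L\}.$$

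We have $Z(u)\le1$ by (2), and $Z(\epsilon)>0$ by assumption. By Lem. 4.2, for each fixed $v$ and $x$, both $p_A(x\mid uv)$ and $\mathbb I\{uv\in L\}$ depend only on $\Phi(u)$. Hence so do $Z(u)$ and each $Z(u\sigma)$.

We can therefore define $B=(\Phi,r)$ as follows. If $Z(u)>0$, let

$$
p_B(\sigma\mid u)=\frac{p_A(\sigma\mid u)\,Z(u\sigma)}{Z(u)},\qquad
p_B(\mathrm{EOS}\mid u)=\frac{p_A(\mathrm{EOS}\mid u)\,\mathbb I\{u\in L\}}{Z(u)}.
$$

In all other states, give weight $1$ to $\mathrm{EOS}$ and weight $0$ to every $\sigma\in\Sigma$.

We show by induction on $|v|$ that, for all $u$,

$$Z(u)\Pr\nolimits_B(v\mid u)=\Pr\nolimits_A(v\mid u)\,\mathbb I\{uv\in L\}.\tag{5}$$

If $Z(u)=0$, both sides vanish, so suppose that $Z(u)>0$. For $v=\epsilon$, equation (5) is the definition of $p_B(\mathrm{EOS}\mid u)$. For $v=\sigma v'$,

$$
\begin{aligned}
Z(u)\Pr\nolimits_B(\sigma v'\mid u)
&=p_A(\sigma\mid u)\,Z(u\sigma)\Pr\nolimits_B(v'\mid u\sigma)\\
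&=p_A(\sigma\mid u)\Pr\nolimits_A(v'\mid u\sigma)\,\mathbb I\{u\sigma v'\in L\}\\
&=\Pr\nolimits_A(v\mid u)\,\mathbb I\{uv\in L\},
\end{aligned}
$$

where the second equality is the induction hypothesis.

Summing (5) over $v$ shows that $B$ satisfies (2) when $Z(u)>0$. When $Z(u)=0$, it satisfies (2) because it stops immediately. Finally, (5) with $u=\epsilon$ gives $\Pr_B(w)=\Pr_A(w)\,\mathbb I\{w\in L\}/Z(\epsilon)$, which is the required conditional distribution. ∎
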